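# Minimax Density Deconvolution over Fourier Classes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $f$ is to be estimated from $n$ observations contaminated by additive errors with known density $g$. Hesse and Meister showed that the minimax mean integrated squared error has order $n^{-(2\beta-1)/(2\beta+2\eta)}$ over a class defined by a Fourier tail condition of index $\beta>1/2$. Here the characteristic function of $g$ has no zeros, decays like $|t|^{-\eta}$, and satisfies bounds on its derivatives. We give a short, self-contained proof for all $\beta>1/2$ that needs only the first derivative. The hypotheses for the lower bound are built from a single density whose integer translates sum to one, so that positivity and smoothness both follow from one pointwise inequality and the location of the spectrum. The same hypotheses give the logarithmic lower bound for supersmooth errors with polynomially bounded tails.

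*Keywords:* deconvolution, Hellinger distance, minimax lower bound, partition of unity.

*AMS Mathematics Subject Classification:* Primary 62G07; Secondary 62G20.

## 1 Introduction

Optimal rates in deconvolution were first obtained for pointwise loss, in [2] and [5]. Lower bounds for integrated loss followed in [6], and were extended to Sobolev classes in [13], to Besov classes in [7] and to several dimensions in [3]. Uniform loss is treated in [11], and [12] is a monograph on the subject.

The data are
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where all $X_i$ and $\epsilon_i$ are independent, the $X_i$ have an unknown density $f$, and the $\epsilon_i$ have a known density $g$. Hesse and Meister [9] estimate $f$ by an iterative procedure. Their main result, Theorems 1 and 2 of [9], says that for smooth errors the limit of the iteration attains the minimax rate over the class (2.1) below. Our purpose is to simplify its proof.

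Nearly all the work lies in the lower bound. In [9] a family of functions is indexed by a discrete cube, and a probabilistic argument shows that more than three quarters of them are smooth enough. Assouad's method [1] is then adapted to this subset of the cube. The proof ends with the Bretagnolle–Huber inequality and a chi-square estimate taken from [5] and [6].

The shortest related argument we know is that of Delaigle and Meister [4]; see also [8] and [12]. In the present parametrization, it perturbs a mixture of the Cauchy density and the Fejér density $q$ by
$$q(x)\sum_{j=m}^{2m}j^{-\beta}\theta_j\cos(2jx),\qquad \theta_j\in\{0,1\}.$$
This does not cover the theorem of [9]. If $\beta<1$ and all $\theta_j=1$, the perturbation at $x=\pi/(3m)$ tends to $-\infty$, so the hypotheses are not densities.

We use instead
$$f_\theta(x)=p(x)\Big[1+\rho\cos(\pi mx)\sum_{j=0}^{m-1}\theta_j\,p(mx-j)\Big],\qquad\theta_j=\pm1, \tag{1.2}$$
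where $p$ is a band-limited density whose integer translates sum to one. Then $|f_\theta-p|\le\rho p$ for every $\theta$. This one inequality gives positivity, bounds the Fourier tails, and controls the denominator in the Hellinger distance. No Sobolev norm is computed, the perturbations need not be orthogonal, and no subset of the cube is selected. All $\beta>1/2$ are treated alike. The risk bound itself takes only the triangle and Cauchy–Schwarz inequalities, so no statistical lemma is quoted.

Our contribution is the family (1.2) and the shortening it permits. The other ideas are known. The use of a heavy-tailed baseline and of one coordinate per interval comes from Fan [5], [6], and comparison by Hellinger affinity from Le Cam [10]. Modulation of a band-limited density appears in [4] and [8], and the weighted Parseval estimate with one derivative in [4], [8] and [11]. The upper bound is the usual bias–variance calculation, as in [14].

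## 2 Iterative deconvolution in the Fourier domain

Write $\Psi_u(t)=\int e^{itx}u(x)\,dx$, and let $\|\cdot\|$ be the norm of $L_2(\mathbb R)$. For fixed $a>0$, $\omega_0>0$ and $\beta>1/2$, put
$$\mathcal F^{\beta,a}=\Big\{\text{densities } f\in L_2(\mathbb R)\ \Big|\ \int_\omega^\infty|\Psi_f(t)|^2dt\le a\,\omega^{1-2\beta}\ \text{ for all }\omega>\omega_0\Big\}. \tag{2.1}$$
The minimax risk is
$$R_n=\inf_{\hat T}\sup_{f\in\mathcal F^{\beta,a}}E_f\|\hat T-f\|^2,$$
where $\hat T$ ranges over all estimators based on $Y_1,\dots,Y_n$. The letters $c,C$ denote positive constants that depend only on $g$ and on the fixed parameters of the statement being proved.

For smooth errors we use two conditions, with positive constants $\eta,d,D,T$:
$$\Psi_g\text{ has no zeros, and }|\Psi_g(t)|\ge d|t|^{-\eta}\text{ for }|t|>T; \tag{2.2}$$
$$\Psi_g'(t)\text{ exists and }|\Psi_g(t)|+|\Psi_g'(t)|\le D|t|^{-\eta}\text{ for }|t|>T. \tag{2.3}$$
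Theorem 1 of [9] assumes (2.2), together with $g\in L_2(\mathbb R)$ and $\eta>1/2$. Theorem 2 of [9] adds $|\Psi_g^{(l)}(t)|\le\tilde d|t|^{-\eta-l}$ for $l=0,1,\dots$, which implies (2.3) once $T\ge1$.

Let $C_gu=g*u$ and $g^-(x)=g(-x)$. By Young's inequality $C_g$ is bounded on $L_2(\mathbb R)$ for every density $g$. Hence the identity $\Psi_{C_gu}=\Psi_g\Psi_u$ extends from $L_1\cap L_2$ to $L_2$.

Fix an even measurable function $\kappa$ with $1_{[-1/2,1/2]}\le\kappa\le1_{[-1,1]}$. For $\omega>0$, let $\hat h_\omega$ be the kernel estimator with Fourier transform $\kappa(t/\omega)\hat\Psi_n(t)$, where $\hat\Psi_n$ is the empirical characteristic function of the data. When $\Psi_g$ has no zeros, define
$$\hat f^{(k)}=\sum_{l=0}^k(I-C_{g^-}C_g)^lC_{g^-}\hat h_\omega,\qquad \Psi_{\hat f_\omega}(t)=\kappa(t/\omega)\frac{\hat\Psi_n(t)}{\Psi_g(t)}. \tag{2.4}$$
For $\kappa=1_{[-1,1]}$ these are the iterates (2.13) and the estimator (3.3) of [9].

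**Proposition 1** *Suppose that $\Psi_g$ has no zeros, and put $\mu(\omega)=\min_{|t|\le\omega}|\Psi_g(t)|$. For all $\omega>0$ and $k\ge0$:*

a. $\|\hat f^{(k)}-\hat f_\omega\|\le(1-\mu(\omega)^2)^{k+1}\|\hat f_\omega\|$.

b. $\displaystyle\sup_{f\in\mathcal F^{\beta,a}}E_f\|\hat f_\omega-f\|^2\le C\omega^{1-2\beta}+\frac{\omega}{\pi n\,\mu(\omega)^2}$.

**Proof.** a. Summing a geometric series gives
$$\Psi_{\hat f^{(k)}}=\big[1-(1-|\Psi_g|^2)^{k+1}\big]\Psi_{\hat f_\omega},$$
and Parseval's identity applies.

b. The variable $\hat\Psi_n(t)$ has mean $\Psi_f(t)\Psi_g(t)$ and variance at most $1/n$. Therefore
$$2\pi E_f\|\hat f_\omega-f\|^2\le\int_{|t|>\omega/2}|\Psi_f(t)|^2dt+\frac{2\omega}{n\,\mu(\omega)^2}.$$
For $\omega>2\omega_0$ the integral is at most $C\omega^{1-2\beta}$ by (2.1). This extends to $\omega\le2\omega_0$, since (2.1) and $|\Psi_f|\le1$ give $\|\Psi_f\|^2\le C$. ■

## 3 Minimax result

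We begin with the upper bound.

**Theorem 1** *Assume (2.2), and let $\omega_n=c_0n^{1/(2\beta+2\eta)}$ with any fixed $c_0>0$. Then, for all $n\ge1$,*
$$\sup_{f\in\mathcal F^{\beta,a}}E_f\|\hat f_{\omega_n}-f\|^2\le C\,n^{-\frac{2\beta-1}{2(\beta+\eta)}}.$$

**Proof.** By (2.2) and continuity of $\Psi_g$, we have $\mu(\omega_n)\ge c\,\omega_n^{-\eta}$. Proposition 1b bounds the risk by $C(\omega_n^{1-2\beta}+n^{-1}\omega_n^{1+2\eta})$, and both terms have the stated order. ■

The matching lower bound requires only (2.3).

**Theorem 2** *Assume (2.3). Then, for all $n\ge1$,*
$$R_n\ge c\,n^{-\frac{2\beta-1}{2(\beta+\eta)}}.$$

**Proof.** The first two steps hold for every error density.

*Step 1: the hypotheses.* Let $b=\min\{\omega_0,1\}$ and
$$p(x)=\frac{\cosh b-\cos bx}{\pi(1+x^2)\sinh b}.$$
The Cauchy density has Fourier transform $e^{-|t|}$, so
$$\Psi_p(t)=\frac{e^{-|t|}\cosh b-\frac12e^{-|t-b|}-\frac12e^{-|t+b|}}{\sinh b}=\frac{\sinh\big((b-|t|)_+\big)}{\sinh b}.$$
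Thus $p$ is a density, $\Psi_p$ is supported in $[-b,b]$, and
$$\frac c{1+x^2}\le p(x)\le\frac C{1+x^2},\qquad\sum_{j\in\mathbb Z}p(x-j)=1. \tag{3.1}$$
The last identity holds because the sum is a continuous periodic function whose Fourier coefficients $\Psi_p(2\pi k)$ vanish for $k\neq0$.

Take an integer $m\ge1$ and a number $0<\tau\le\min\{1/4,\,6^{1-2\beta}a\}$, both to be chosen at the end. Until then, no constant depends on them. Put $\rho=(\tau m^{1-2\beta})^{1/2}\le1/2$, and write (1.2) as
$$f_\theta=p+\rho\sum_{j=0}^{m-1}\theta_ju_j,\qquad u_j(x)=p(x)\,p(mx-j)\cos(\pi mx),\qquad\theta\in\{-1,1\}^m.$$
The Fourier transform of $p(x)p(mx-j)$ is supported in $[-2m,2m]$, and the cosine shifts it by $\pm\pi m$. With (3.1), this gives
$$|f_\theta-p|\le\rho p,\qquad\operatorname{supp}\Psi_{u_j}\subset\{m\le|t|\le6m\}. \tag{3.2}$$
In particular $\int u_j=0$, so $f_\theta$ is a bounded density with $f_\theta\ge p/2$.

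Let $\omega>\omega_0$. The tail integral of $f_\theta$ in (2.1) vanishes if $\omega\ge6m$. If $\omega<6m$, then
$$\int_\omega^\infty|\Psi_{f_\theta}|^2\le\pi\|f_\theta-p\|^2\le\pi\rho^2\|p\|^2\le\rho^2\le a(6m)^{1-2\beta}\le a\,\omega^{1-2\beta},$$
where we used $\pi\|p\|^2=\int_0^b\Psi_p^2\le1$. Hence every $f_\theta$ belongs to $\mathcal F^{\beta,a}$.

*Step 2: the risk.* Put $h_\theta=g*f_\theta$, and let $\theta^j$ be $\theta$ with the sign of $\theta_j$ reversed. Define
$$\Delta=\max_{\theta,j}\frac12\int\Big(\sqrt{h_\theta}-\sqrt{h_{\theta^j}}\Big)^2=1-\min_{\theta,j}\int\sqrt{h_\theta h_{\theta^j}}.$$
Let $\|\cdot\|_j$ be the $L_2$-norm on $[j/m,(j+1)/m]$. On this interval both $x$ and $mx-j$ lie in $[0,1]$, and $\cos^2(\pi mx)$ has integral $1/(2m)$. Therefore $\|u_j\|_j^2\ge c/m$.

For an estimator $\hat T$, set $r_j(\theta)=E_{f_\theta}\|\hat T-f_\theta\|_j^2$. For every sample,
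$$2\rho\|u_j\|_j\le\|\hat T-f_\theta\|_j+\|\hat T-f_{\theta^j}\|_j.$$
Multiply by $\prod_{i=1}^n\sqrt{h_\theta(y_i)h_{\theta^j}(y_i)}$ and integrate over $\mathbb R^n$. The Cauchy–Schwarz inequality yields
$$2\rho\|u_j\|_j(1-\Delta)^n\le\sqrt{r_j(\theta)}+\sqrt{r_j(\theta^j)}.$$
Squaring shows that the mean of $r_j(\theta)$ over all $\theta$ is at least $\rho^2\|u_j\|_j^2(1-\Delta)^{2n}$. Since $E_{f_\theta}\|\hat T-f_\theta\|^2\ge\sum_jr_j(\theta)$, we obtain
$$R_n\ge c\rho^2(1-\Delta)^{2n}\ge c\,\tau m^{1-2\beta}(1-2n\Delta). \tag{3.3}$$

*Step 3: the effect of the error.* From $1+(y-z)^2\le2(1+y^2)(1+z^2)$ and (3.1),
$$h_\theta(y)+h_{\theta^j}(y)\ge(g*p)(y)\ge\frac c{1+y^2}\int\frac{g(z)}{1+z^2}\,dz.$$
Also $h_\theta-h_{\theta^j}=\pm2\rho v_j$, where $v_j=g*u_j$. As $(\sqrt s-\sqrt t)^2\le(s-t)^2/(s+t)$ for $s,t>0$, it follows that
$$\Delta\le C\rho^2\max_j\int(1+y^2)v_j(y)^2dy. \tag{3.4}$$

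Let $m>T$. Since $xu_j(x)$ is integrable, $\Psi_{u_j}$ is continuously differentiable. By (2.3) and (3.2), $\Psi_{v_j}=\Psi_g\Psi_{u_j}$ is then Lipschitz with compact support. Two applications of Parseval's identity give
$$\begin{aligned}
2\pi\int(1+y^2)v_j(y)^2dy&=\|\Psi_g\Psi_{u_j}\|^2+\|\Psi_g'\Psi_{u_j}+\Psi_g\Psi_{u_j}'\|^2\\
&\le Cm^{-2\eta}\int(1+x^2)u_j(x)^2dx\\
&\le Cm^{-2\eta}\int p(mx-j)^2dx\ \le\ Cm^{-2\eta-1}.
\end{aligned}$$
The last line uses the boundedness of $(1+x^2)p(x)^2$. By (3.4),
$$\Delta\le C\tau m^{-2\beta-2\eta}.$$

Choose $m=\lceil T+n^{1/(2\beta+2\eta)}\rceil$, and fix $\tau$ so small that $C\tau\le1/4$. Then $2n\Delta\le1/2$. Since $m\le(T+2)n^{1/(2\beta+2\eta)}$, the theorem follows from (3.3). ■

## 4 Error densities without square integrability

No step above used $g\in L_2(\mathbb R)$ or $\eta>1/2$. For $\eta\le1/2$, Hesse and Meister introduce a modified estimator, given by (4.4) and (4.5) of [9]. It smooths the data twice with a kernel whose Fourier transform is a trapezoid. This is the estimator (2.4) with
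$$\kappa(t)=\big(\min\{1,\,2(1-|t|)_+\}\big)^2.$$
Theorem 3 of [9] is therefore a case of our Theorem 1. If (2.3) also holds, Theorem 2 shows that the rate is optimal.

## 5 Supersmooth errors

In this section $\delta,\xi,d,D,T$ are positive, $\eta$ and $\tilde\eta$ are arbitrary real numbers, and $n\ge2$.

**Theorem 3** *Suppose that $\Psi_g$ has no zeros and that $|\Psi_g(t)|\ge d|t|^\eta\exp(-\delta|t|^\xi)$ for $|t|>T$. With $\omega_n=(\ln n/(4\delta))^{1/\xi}$,*
$$\sup_{f\in\mathcal F^{\beta,a}}E_f\|\hat f_{\omega_n}-f\|^2\le C(\ln n)^{(1-2\beta)/\xi}.$$

**Proof.** We have $\mu(\omega)\ge c\exp(-\frac32\delta\omega^\xi)$. The second term in Proposition 1b is thus at most $C\omega_nn^{-1/4}$, which is $O(\omega_n^{1-2\beta})$. ■

**Theorem 4** *Suppose that $|\Psi_g(t)|\le D|t|^{\tilde\eta}\exp(-\delta|t|^\xi)$ for $|t|>T$, and that $P(|\epsilon_1|>M)=O(M^{-\gamma})$ as $M\to\infty$ for some $\gamma>0$. Then*
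$$R_n\ge c(\ln n)^{(1-2\beta)/\xi}.$$

**Proof.** We keep Steps 1 and 2 of the proof of Theorem 2 and, as in [5], treat the centre and the tails separately. We may assume $\gamma\le1$. From $(\sqrt s-\sqrt t)^2\le|s-t|$ we get $\Delta\le\rho\max_j\int|v_j|$.

By (3.1), $|u_j|\le p$, and hence $|v_j|\le g*p$. The latter density has mass at most $CM^{-\gamma}$ outside $[-M,M]$ for $M\ge1$. By (3.2) and Parseval's identity, $\|v_j\|\le C\exp(-\delta m^\xi/2)$. Applying the Cauchy–Schwarz inequality on $[-M,M]$, we find
$$\Delta\le C\sqrt\tau\,\Big(\sqrt M\exp(-\delta m^\xi/2)+M^{-\gamma}\Big).$$
Take $M=n^{1/\gamma}$ and $m=\lceil(\delta^{-1}(2+1/\gamma)\ln n)^{1/\xi}\rceil$. Then $\Delta\le C\sqrt\tau/n$, and (3.3) with a small fixed $\tau$ completes the proof. ■

Theorem 3 contains Theorem 4 of [9]. Theorem 5 of [9] assumes
$$P(|\epsilon_1-u|\le|u|^{\alpha_0})=O(|u|^{-(\alpha-\alpha_0)})\qquad\text{as }|u|\to\infty,$$
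but does not state the range of the exponents. We read it with the range used in [5], namely $0<\alpha_0<1$ and $\alpha>1+\alpha_0$. Summing over the integers $u$ with $|u|\ge M$ then gives our tail condition with $\gamma=\alpha-\alpha_0-1$. Under this reading, Theorem 4 contains that result as well.
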